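\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\AU}{\mathrm{AU}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}

\title{Epistemic Uncertainty Certifies and Anticipates Grokking\\ for Every Symmetric Learner on Modular Arithmetic}
\author{Claude}
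\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic uncertainty has been observed to collapse when a transformer groks, but the theory offered for this observation concerns a linear model.
We prove a link between uncertainty and generalization on arithmetic modulo a prime $p$ that holds for every architecture, optimizer and training time.
The learner need only treat token names symmetrically, and uncertainty is measured across models trained on random subsamples of one training set.
We first prove a reverse Fano inequality, with the optimal constant, which bounds the test error by label-free uncertainty.
We then show that, at fixed training fractions, two such models almost never make the same mistake, and that \emph{the accuracy of one model times the error of their vote is $O(p^{-c})$}.
So the ensemble is right on almost every unseen input, and can tell that it is, while the accuracy of its members is still polynomially small.
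A similar amplification holds for in-context learning of unseen tasks.
Subsampling cannot be omitted: an exact Bayesian posterior can interpolate and have vanishing uncertainty without generalizing.
\end{abstract}

\section{Introduction}

A network trained on part of a modular arithmetic table often fits its examples long before it predicts the remaining entries, a delay known as \emph{grokking} \citep{power2022}.
\citet{qchohi2026} studied this delay with Bayesian tools, in the in-context setting of \citet{he2024}.
They found that epistemic uncertainty (EU) rises and then collapses during training, and that it moves before test accuracy does. They proposed it as a diagnostic that needs no labels.
Their theory treats Bayesian linear regression, where the quantity that peaks is the entropy of a success event defined through the label. They left a rigorous account for transformers on modular arithmetic open.

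Two questions remain. Why should models that agree be right, when they could share a mistake? And can uncertainty reveal generalization before accuracy does?
We answer both for the classical table-completion problem, without analyzing the training dynamics.
To a learner that ignores token names, all wrong answers to a query look alike. Its preference among them comes from its seed or from accidents of the training set, and dropping a few percent of the examples disrupts that preference when $p$ is large.
The same symmetry also prevents the right answer from depending on any few examples. So if a model is occasionally right, almost every training set has many subsamples on which it is right.

We make three contributions.
(1) We bound the test error of every symmetric learner from both sides by its aleatoric and epistemic uncertainty under subsampling (Theorem~\ref{thm:fano}). For a single posterior we show that this fails, and we identify a correction term.
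(2) Our main result, Theorem~\ref{thm:main}, gives a label-free rule that almost never outputs a wrong label, and that outputs the right one almost everywhere once individual models reach accuracy $p^{-c}$. The exponent $c$ has the optimal order as the dropped fraction tends to zero.
(3) We show that if a pretrained model solves an unseen affine task in context with probability $p^{-c}$, then a Bayesian average of such models solves it with probability tending to one (Corollary~\ref{cor:icl}).

\paragraph{Related Works.}
Disagreement between retrained networks is known empirically to track test error \citep{nakkiran2020}, and \citet{jiang2022} derive this from the assumption that the ensemble is calibrated. We assume no calibration.
\citet{mohamadi2024} use permutation equivariance to prove lower bounds for kernel methods on modular addition. We use it to obtain guarantees for arbitrary learners.
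Our ensembles are a form of bagging \citep{breiman1996,huggins2023}.
The closest mathematical precedent is the robust sharp-threshold theorem of \citet{lifshitz2020}, which gives a qualitative form of Lemma~\ref{lem:reverse} for events of constant probability. We obtain polynomial bounds by adapting the induction of \citet{de2013}.
Appendix~\ref{app:related} gives further references.

\section{Preliminaries}

\paragraph{Bagged inference.}
Fix a test input with true label $z_\star$, and let $I$ be the finite set of all other examples. Let $0<\beta\le\alpha<1$.
The training set $S$ contains each element of $I$ independently with probability $\alpha$.
A \emph{member} of the ensemble keeps each element of $S$ independently with probability $\beta/\alpha$, which gives a subsample $T$.
It is trained on $T$ with an independent seed $\omega$ and returns a distribution $P_{T,\omega}$ over labels for the test input.
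The seed covers initialization, minibatches and any draw from an exact or approximate posterior. Write
\[
P_T=\E_\omega P_{T,\omega},\qquad Q_S=\E[P_T\mid S],\qquad \Acc=\E P_T(z_\star),\qquad w=1-\Acc .
\]
We call $Q_S(z)$ the \emph{vote share} of the label $z$. The numbers $\Acc$ and $w$ are the test accuracy and error of a member that samples its answer.
The usual accuracy corresponds to \emph{hard} members, which put all their mass on their top label and break ties at random.

\paragraph{Uncertainty decomposition.}
Let $\Ent$ denote entropy in nats and $h_2$ the binary entropy. The average aleatoric and epistemic uncertainties are
\[
\AU=\E\,\Ent[P_{T,\omega}],\qquad \EU=\E\,\Ent[Q_S]-\AU .
\]
Neither involves $z_\star$. For $\beta=\alpha$ there is no subsampling, and this is the decomposition used by \citet{qchohi2026}. Unless stated otherwise we take $\beta<\alpha$.

\section{Symmetry, Grokking and Uncertainty}

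This section describes the tasks and the one assumption that we place on the learner.

\subsection{Setup}

\paragraph{Tasks.}
An example is a triple $(x,y,z)$ with $z=ax+by \pmod p$, where $p$ is prime and $a,b\neq0$.
A \emph{relabeling} is a triple of permutations, one for each of the three positions.
If the test example is $(x_\star,y_\star,z_\star)$, the relabelings
\[
(x,y,z)\mapsto (x_\star,y_\star,z_\star)+t\,(x-x_\star,\;y-y_\star,\;z-z_\star),\qquad t\in\F_p\setminus\{0\},
\]
preserve the table and fix the test example. Their orbits on $I$ and on the wrong labels have size $m=p-1$.

Theorems~\ref{thm:fano} and~\ref{thm:main} use only the existence of such a group $\Gamma$, with all these orbits of size at least $m$.
They therefore also cover multiplication in any finite group $G$, with $|G|$ labels in place of $p$. There an automorphism $\psi$ acts by
\[
(x,y,z)\mapsto\bigl(x_\star\psi(x_\star^{-1}x),\ \psi(yy_\star^{-1})y_\star,\ x_\star\psi(x_\star^{-1}zy_\star^{-1})y_\star\bigr),
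\]
and $m$ is the smallest size of an orbit of $\mathrm{Aut}(G)$ on the non-identity elements.

\paragraph{Model architecture and training.}

\begin{definition}[Symmetric learner]
A learner is \emph{symmetric} if, for every relabeling, training on the relabeled data gives the same distribution over predictors as training on the original data and relabeling the predictor.
\end{definition}

A transformer with separate vocabularies for the three positions and i.i.d.\ initial embeddings and output weights is symmetric at every training step.
This holds under SGD, AdamW, Langevin dynamics, IVON, last-layer Laplace, and exact inference with an isotropic prior. A relabeling only permutes rows of the embedding and output matrices, and these procedures commute with such permutations.
Any other learner becomes symmetric if each member first applies its own uniformly random relabeling and undoes it at prediction time. That requires no knowledge of the task.

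\paragraph{Constants.}
We use
\begin{gather*}
\kappa=1-\frac{\log\alpha}{\log\beta},\qquad
s=\min\Bigl\{1,\ \log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\Bigr\},\\
\lambda=\min\{\beta,1-\alpha\},\qquad
\delta=\frac{s}{\log(1/\lambda)},\qquad
\tau=m^{-\delta/48}.
\end{gather*}
For $\alpha,\beta$ in a compact subset of $(0,1)$, the numbers $\kappa$, $s$ and $\delta$ are all of order $\alpha-\beta$.
Asymptotic statements refer to the modular task, with $\alpha,\beta$ fixed and $p\to\infty$. All proofs are in Appendix~\ref{app:proofs}.

\section{Results and Analysis}

\paragraph{Uncertainty controls the test error.}
Fano's inequality says that an accurate predictor has low entropy. For symmetric learners the converse holds too.

\begin{theorem}[Reverse Fano inequality]\label{thm:fano}
Every symmetric learner satisfies
\[
h_2(w)+w\log m\le \AU+\frac{\EU}{\kappa},
\qquad
\AU+\EU\le h_2(w)+w\log(p-1).
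\]
\end{theorem}

For hard members on the modular task, $\AU=0$, and $\EU$ equals $h_2(w)+w\log(p-1)$ up to a factor in $[\kappa,1]$.
This is informative at small moduli. With $p=29$, $\alpha=0.8$ and $\beta=0.6$, an EU of $0.05$ nats forces an error below $1\%$.
It is also informative for sparse data, since $\beta\ge 1/m$ gives $w\le \AU/\log m+\EU/\log(\alpha/\beta)$.

The theorem accounts for the rise and fall of EU. Members with nearly uniform outputs have $\EU\le\log p-\AU\approx0$. Members that are confident and wrong have $\EU\gtrsim\kappa\log p$. Finally, EU returns to zero as $w\to0$.

\paragraph{One posterior is not enough.}
Without subsampling, a collapse of EU does not by itself imply generalization, even under exact inference.

\begin{proposition}[A false collapse]\label{prop:false}
Let $\beta=\alpha$. There are relabeling-invariant priors on tables whose exact posteriors interpolate the training set and satisfy $\AU=0$, $\EU\to0$ and $w\to1$.
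\end{proposition}

Letting $\beta\uparrow\alpha$ in Theorem~\ref{thm:fano} gives a term that repairs the diagnostic.

\begin{corollary}[Correction for a single posterior]\label{cor:single}
Let $\beta=\alpha$. Every symmetric learner satisfies
\[
h_2(w)+w\log m\le \AU+\EU+\log\frac1\alpha\ \E\sum_{i\in S}\KL\bigl(P_{S\setminus\{i\}}\,\big\|\,P_S\bigr).
\]
\end{corollary}

The last term uses no test label. For an exact posterior with a positive likelihood, it can be evaluated by importance reweighting of that same posterior.

\section{Why the Ensemble Groks Before Its Members}

Theorem~\ref{thm:fano} concerns averages, and it certifies generalization once the members have achieved it. We now turn to individual test inputs and to earlier times.

\paragraph{Rare successes are spread over all training sets.}
A success event of small probability might be reachable from only a few training sets. The next lemma excludes this for symmetric events.

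\begin{lemma}[Reverse hypercontractivity under subsampling]\label{lem:reverse}
Let a group act on a finite set $I$ with all orbits of size at least $m$, and let $f,g:2^I\to[0,1]$ be invariant. Then
\begin{equation}\label{eq:reverse}
\E[f(T)g(S)]\ \ge\ \bigl(\E f(T)\,\E g(S)\bigr)^{7/s}-115\,s^{-4}\tau^2 .
\end{equation}
Consequently, for every $t\ge\tau^2$,
\begin{equation}\label{eq:lower}
\E f(T)\cdot\Prob\bigl(\E[f(T)\mid S]<t\bigr)\le 3\,t^{s/7}.
\end{equation}
\end{lemma}

Symmetry is needed: the events $i\in T$ and $i\notin S$ have constant probability and never occur together.
Monotonicity is not needed. This matters because an extra training example can turn a right answer into a wrong one.

\paragraph{A label-free decision rule.}
Say that the ensemble \emph{flags} a label $z$ if $Q_S(z)\ge\tau$.
Let $\Err$ be the probability that the set of flagged labels is not exactly $\{z_\star\}$. The plurality vote has error at most $\Err$.

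\begin{theorem}[Ensembles grok first]\label{thm:main}
The following hold for every symmetric learner.
\begin{enumerate}
\item[(i)] \emph{Mistakes are not repeated.} If $P'_S$ is the seed-averaged prediction of any symmetric learner trained on all of $S$, then
\[
\E\sum_{z\neq z_\star}P'_S(z)\,Q_S(z)\le\tau^4 .
\]
In particular, two members give the same wrong answer with probability at most $\tau^4$, and some wrong label is flagged with probability at most $\tau^2$.
\item[(ii)] \emph{Weak members give a strong ensemble.}
\[
\Acc\cdot\Err\ \le\ 4\,\tau^{s/7}\ =\ 4\,m^{-s^2/(336\log(1/\lambda))}.
\]
\end{enumerate}
\end{theorem}

Part (i) also lets one audit a model trained on all the data: it is unlikely to agree with a subsampled companion on a wrong label.

\begin{remark}[Finite ensembles]
Take $\lceil\tau^{-3/2}\rceil$ members, which is at most $\lceil m^{1/22}\rceil$, and flag any answer that is given twice.
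By (i) and a union bound, a wrong answer is flagged with probability at most $2\tau$.
If $Q_S(z_\star)\ge\tau$, Chebyshev's inequality shows that $z_\star$ is missed with probability at most $4\sqrt\tau$.
\end{remark}

\paragraph{An uncertainty-based grokking time.}
The theorem applies along a training trajectory, for one realized training set.

\begin{corollary}[Early detection]\label{cor:run}
Draw $S$ from the whole table, and fix $p^{o(1)}$ checkpoints of a symmetric learner in advance. With probability $1-o(1)$, the following hold at all checkpoints simultaneously.
\begin{enumerate}
\item[(a)] The mean of $\max_z Q_S(z)$ over unseen inputs is within $o(1)$ of the members' mean test accuracy.
\item[(b)] Wrong labels are flagged on an $o(1)$ fraction of unseen inputs.
\item[(c)] If $\Acc\ge\tau^{s/14}$, then exactly the true label is flagged on a $1-o(1)$ fraction of unseen inputs.
\end{enumerate}
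\end{corollary}

One can thus define the grokking time as the first checkpoint at which most unseen inputs carry a flag.
This comes no later than the first checkpoint with $\Acc\ge\tau^{s/14}$, an accuracy level that tends to zero.
The early signal is also visible as a collapse of the collision entropy $\Ent_2[Q]=-\log\sum_zQ(z)^2$.

\begin{corollary}[Collapse ahead of accuracy]\label{cor:renyi}
For any sequence of symmetric learners, $\Ent_2[Q_S]/\log p\to0$ in probability if and only if $\Acc=p^{-o(1)}$.
\end{corollary}

For example, hard members of accuracy $1/\log p$ already have $\Ent_2[Q_S]=o(\log p)$ in probability, while their Shannon EU is still of order $\log p$.

\paragraph{Task generalization in context.}
Consider the $p^3$ affine tasks $z=ax+by+c$. Fix a test task and let $I$ be the set of the other tasks, so that $S$ and $T$ are now sets of pretraining tasks.
A symmetric learner receives their tables and returns a causal sequence model $P_\theta$.
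Let $\mathcal L(P_\theta)$ be its expected total log loss on the answers in a fixed-length prompt from the test task, with independent uniform inputs.
Let $\bar P_S=\E[P_\theta\mid S]$ be the mixture of the members' sequence probabilities. This is the Bayesian model average that reweights members by their likelihood on the context.

\begin{corollary}[Unseen tasks]\label{cor:icl}
Let $m=p-1$, and suppose that a member achieves $\mathcal L(P_\theta)\le L$ with probability $\Acc_L>0$. Then, with probability at least $1-3\tau^{s/7}/\Acc_L$ over $S$,
\[
\mathcal L(\bar P_S)\le L+\tfrac1{33}\log p .
\]
\end{corollary}

The extra loss over the whole prompt is a small fraction of the cost of guessing one token.

\paragraph{Optimality.}
The constant in Theorem~\ref{thm:fano} is optimal, and the exponent in Theorem~\ref{thm:main}(ii) has the optimal order $(\alpha-\beta)^2$.

\begin{proposition}[Matching examples]\label{prop:sharp}
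Consider addition modulo $p$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are symmetric learners with $\AU=0$, $w\to1$ and $\EU\le(\kappa+\varepsilon+o(1))\log p$.
\item[(b)] For every $\vartheta>\kappa\,\frac{\alpha-\beta}{\alpha(1-\beta)}$ there are symmetric learners with $\Acc=p^{-\vartheta+o(1)}$ whose plurality vote is wrong with probability $1-o(1)$.
\end{enumerate}
\end{proposition}

\paragraph{Takeaway.}
Under subsampling, the wrong votes of a symmetric learner scatter over polynomially many labels, while its right votes survive on almost every training set.
The first fact makes uncertainty a certificate of generalization. The second makes it an early one.

\section{Concluding Remarks}

On modular arithmetic, the link between uncertainty and generalization follows from symmetry and subsampling, whatever the network and its training dynamics.
The results have limits. They do not show that a given network eventually groks, or how many steps separate the ensemble's transition from that of its members.
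The exponents in Theorem~\ref{thm:main} are too small to give useful numbers at the moduli used in experiments, unlike the constant in Theorem~\ref{thm:fano}.
Models that share one vocabulary across positions are covered only after random relabeling. Without it the theorem can fail: a learner that answers $x+y$ by looking up $y+x$ has accuracy about $\beta$, and its vote has accuracy about $\alpha$.
Finally, Corollary~\ref{cor:icl} uses tasks with an intercept. We do not give a certificate for the exact in-context protocol of \citet{qchohi2026}, which has linear tasks, a shared vocabulary and no subsampling.

\appendix

\section{Extended Related Works}\label{app:related}

\paragraph{Grokking and ensembles.}
\citet{barak2022} and \citet{nanda2023} find hidden progress by examining the weights of particular networks. Our signal uses only predictions.
\citet{opus2026} study empirically the overlaps between replicas trained on one split.
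\citet{bazinet2026} use unlabeled disagreement to transfer a guarantee from a surrogate that is already certified. Theorem~\ref{thm:main}(i) needs no guarantee for either model.
\citet{nikolaou2026} shows that voting removes fluctuations but keeps a wrong modal prediction. Theorem~\ref{thm:main} gives conditions under which the mode is right.
\citet{tahmasebi2026} average over a known symmetry group at test time. Our group $\Gamma$ appears only in the proofs.

\paragraph{Boolean functions.}
Theorem~\ref{thm:main}(i) rests on the known fact that functions with many rare values are sensitive to noise \citep{khot2007}.
Theorem~\ref{thm:fano} rests on strong data processing inequalities and their tensorization \citep{ahlswede1976,anantharam2013}. Lemma~\ref{lem:sdpi} is the case of the Z-channel, and we claim no novelty for it.
Reverse hypercontractivity is due to \citet{borell1982}. It fails for subsampling in general, and Lemma~\ref{lem:reverse} restores it for symmetric functions.
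For monotone events, the corresponding phenomenon is the sharp-threshold theorem of \citet{friedgut1996}.
Proposition~\ref{prop:sharp} adapts the tribes function of \citet{benor1985}.

\section{Description of the tools used}

\subsection{Biased Fourier expansion}

Let $(U_i)_{i\in I}$ be independent and uniform on $[0,1]$, and put $X_\gamma=\{i:U_i\le\gamma\}$. We realize $(T,S)$ as $(X_\beta,X_\alpha)$. Define
\[
\phi_i^\gamma=\frac{\mathbf 1\{U_i\le\gamma\}-\gamma}{\sqrt{\gamma(1-\gamma)}},
\qquad \phi_A^\gamma=\prod_{i\in A}\phi_i^\gamma\quad(A\subseteq I).
\]
The $\phi_A^\gamma$ form an orthonormal basis for the functions of $X_\gamma$. With $\operatorname{logit}\gamma=\log\frac{\gamma}{1-\gamma}$, a direct computation gives
\[
r(\gamma,\gamma'):=\E\,\phi_i^\gamma\phi_i^{\gamma'}=\exp\bigl(-\tfrac12\lvert\operatorname{logit}\gamma-\operatorname{logit}\gamma'\rvert\bigr).
\]
Since the coordinates are binary and independent,
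\begin{equation}\label{eq:multiplier}
\E[\phi_A^\gamma\mid X_{\gamma'}]=r(\gamma,\gamma')^{|A|}\,\phi_A^{\gamma'} .
\end{equation}

\subsection{Hypercontractivity}

We use the General Hypercontractivity Theorem \citep[Chapter~10]{odonnell2014}. If $\min\{\gamma,1-\gamma\}\ge\lambda$, $q>2$ and $0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then for all real coefficients $c_A$,
\begin{equation}\label{eq:hc}
\Bigl\|\sum_A\rho^{|A|}c_A\phi_A^\gamma\Bigr\|_q^2\le\sum_Ac_A^2 .
\end{equation}
Our $\lambda$ is below $1/2$. Hence for $q=2+\varepsilon$ we have $(q-1)^{-1/2}\ge e^{-\varepsilon/2}\ge\lambda^{3\varepsilon/4}$ and $\lambda^{1/2-1/q}\ge\lambda^{\varepsilon/4}$. Therefore
\begin{equation}\label{eq:hcrange}
\text{\eqref{eq:hc} holds whenever }\gamma\in[\beta,\alpha],\quad q>2,\quad 0\le\rho\le\lambda^{q-2}.
\end{equation}
Note also that $\lambda^\delta=e^{-s}$ and $\delta\le1/\log2<3/2$.

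\subsection{Strong data processing}

\begin{lemma}\label{lem:sdpi}
If $Y$ is conditionally independent of $S$ given $T$, then the mutual informations satisfy $\MI(Y;S)\le(1-\kappa)\,\MI(Y;T)$.
\end{lemma}

\begin{proof}
Put $\eta=1-\kappa\in(0,1)$, $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. Let $T_i,S_i$ be the inclusion indicators, and let $\kl$ be the binary relative entropy.

Consider first one coordinate and a Markov chain $V\to T_i\to S_i$. If $\Prob(T_i=0\mid V)=u\bar\beta$, then $\Prob(S_i=0\mid V)=u\bar\alpha$. So $\MI(V;S_i)\le\eta\,\MI(V;T_i)$ follows once we show that
\[
F(u)=\eta\,\kl(u\bar\beta\,\|\,\bar\beta)-\kl(u\bar\alpha\,\|\,\bar\alpha)\ge0\qquad\text{on }[0,1/\bar\beta].
\]
We have $F(0)=\eta\log(1/\beta)-\log(1/\alpha)=0$ and $F(1)=F'(1)=0$. Moreover,
\[
F''(u)=\frac{\eta\bar\beta-\bar\alpha+(1-\eta)\bar\alpha\bar\beta u}{u(1-u\bar\beta)(1-u\bar\alpha)},
\]
and the numerator is strictly increasing. Thus $F$ is strictly concave up to some point $u_0$ and convex afterwards.
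If $u_0\ge1$, strict concavity would give $F(0)<0$, so $u_0<1$.
On the convex part, $F$ lies above its tangent at $1$, so $F\ge0$. On the concave part, $F\ge0$ because this holds at both endpoints.

Now order $I$. Given $T$, each $S_i$ is generated from $T_i$ by independent noise, which is also independent of $Y$. By the chain rule, independence of the coordinates and data processing,
\[
\MI(Y;S)=\sum_i\MI(Y,S_{<i};S_i)\le\sum_i\MI(Y,T_{<i};S_i)\le\eta\sum_i\MI(Y,T_{<i};T_i)=\eta\,\MI(Y;T).\qedhere
\]
\end{proof}

\section{Grokking and Uncertainty under Subsampling}\label{app:proofs}

Symmetry gives $P_{\pi T}(\pi z)=P_T(z)$ for every $\pi\in\Gamma$, and the laws of $T$ and $S$ are $\Gamma$-invariant. We use two consequences:
\begin{enumerate}
\item[(S1)] $\E P_T(z)$ and $\E P_S(z)$ are constant on each orbit of labels;
\item[(S2)] the function $T\mapsto P_T(z_\star)$ is $\Gamma$-invariant.
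\end{enumerate}

\subsection{The reverse Fano inequality}

\begin{proof}[Proof of Theorem~\ref{thm:fano}]
Draw $Y$ from $P_{T,\omega}$ and put $H=\Ent[Y]$. Then $\Ent[Y\mid S]=\AU+\EU$ and $\Ent[Y\mid T]\ge\Ent[Y\mid T,\omega]=\AU$. Lemma~\ref{lem:sdpi} gives
\[
0\le H-\AU-\EU\le(1-\kappa)(H-\AU),
\]
that is, $\AU+\EU\le H\le\AU+\EU/\kappa$. Also $H=h_2(w)+w\,\Ent[Y\mid Y\ne z_\star]$.
By (S1), every label has probability at most $1/m$ given $Y\neq z_\star$. The last entropy therefore lies between $\log m$ and $\log(p-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $D=\E\sum_{i\in S}\KL(P_{S\setminus\{i\}}\|P_S)$, which we may assume is finite. Every $S$ has positive probability, so deleting an example never enlarges the support of $P_S$. Hence $\KL(P_T\|P_S)<\infty$ for all $T\subseteq S$.

Apply Theorem~\ref{thm:fano} to the seedless learner $T\mapsto P_T$, with $\beta=(1-\varepsilon)\alpha$. Since $Q_S$ minimizes $R\mapsto\E[\KL(P_T\|R)\mid S]$, the epistemic uncertainty of this learner is
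\[
\E\,\KL(P_T\|Q_S)\le\E\,\KL(P_T\|P_S)=\varepsilon D+O(\varepsilon^2).
\]
Also $\kappa=\varepsilon/\log(1/\alpha)+O(\varepsilon^2)$. As $\varepsilon\to0$, its error tends to $w$, and its aleatoric uncertainty tends to $\E\,\Ent[P_S]=\AU+\EU$. Taking the limit gives the claim.
\end{proof}

\subsection{Reverse hypercontractivity}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
\emph{Step 1: smoothing.}
Choose $\beta<\beta'<\alpha'<\alpha$ with equally spaced logits. The three consecutive correlations are then equal to a common value $r\le e^{-s/6}$. Put
\[
u=\E[f(T)\mid X_{\beta'}],\qquad v=\E[g(S)\mid X_{\alpha'}].
\]
Given $(X_{\beta'},X_{\alpha'})$, the set $T$ is obtained by thinning $X_{\beta'}$, and $S$ is obtained independently by adding elements to $X_{\alpha'}$. Hence $\E[f(T)g(S)]=\E[uv]$.

\emph{Step 2: small increments.}
Identify $I$ with $\{1,\dots,N\}$. Let $u_i,v_i\in[0,1]$ be the conditional expectations of $u,v$ given $U_1,\dots,U_i$. Put $d_i=u_i-u_{i-1}$ and $d_i'=v_i-v_{i-1}$.
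Write $f(T)=\sum_Ac_A\phi_A^\beta$, so that $\sum_{A\neq\emptyset}c_A^2\le1/4$. By \eqref{eq:multiplier},
\[
d_i=\sum_{A:\,\max A=i}r^{|A|}c_A\phi_A^{\beta'} .
\]
Let $q=2+\delta/12\le3$. Since $\sqrt r\le\lambda^{\delta/12}$, we may apply \eqref{eq:hcrange} with $\rho=\sqrt r$ and obtain
\[
\|d_i\|_q^2\le J_i:=\sum_{A:\,\max A=i}r^{|A|}c_A^2,\qquad \sum_iJ_i\le\frac14 .
\]
Because $f$ is invariant, $\sum_{A\ni i}r^{|A|}c_A^2$ is constant on the orbit of $i$, which has at least $m$ elements. Using $je^{-js/6}\le6/(es)$, we get
\[
J_i\le\sum_{A\ni i}r^{|A|}c_A^2\le\frac1m\sum_A|A|\,r^{|A|}c_A^2\le\frac{6}{4esm}\le\frac1{sm}.
\]
As $|d_i|\le1$, it follows that
\begin{equation}\label{eq:third}
\sum_i\E|d_i|^3\le\sum_i\|d_i\|_q^q\le\sum_iJ_i^{1+\delta/24}\le\frac14(sm)^{-\delta/24}\le\frac{\tau^2}{4s}.
\end{equation}
The same argument, applied to $g$, proves \eqref{eq:third} for the $d_i'$.

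\emph{Step 3: an approximate submartingale.}
Let $M=7/s\ge7$ and $\Phi(x,y)=(xy)^M$. On $[0,1]$ we have $1-e^{-s/6}\ge s/7$, so $M-1\ge rM$.
Write $d_i=\xi\phi_i^{\beta'}$ and $d_i'=\zeta\phi_i^{\alpha'}$, where $\xi,\zeta$ depend only on $U_1,\dots,U_{i-1}$.
Expand $\Phi(u_i,v_i)$ to second order at $(x,y)=(u_{i-1},v_{i-1})$ and average over $U_i$. The linear term vanishes. The quadratic term is
\[
\frac M2(xy)^{M-2}\Bigl[(M-1)(y^2\xi^2+x^2\zeta^2)+2rM\,xy\,\xi\zeta\Bigr],
\]
which is nonnegative because $M-1\ge rM$.
All third partial derivatives of $\Phi$ are bounded by $M^3$ on $[0,1]^2$. The remainder therefore has absolute value at most
\[
\tfrac16M^3(|d_i|+|d_i'|)^3\le\tfrac23M^3\bigl(|d_i|^3+|d_i'|^3\bigr).
\]
Summing over $i$ and using \eqref{eq:third},
\[
\E[uv]\ge\E\,\Phi(u_N,v_N)\ge\Phi(u_0,v_0)-\frac{M^3\tau^2}{3s}.
\]
Since $u_0=\E f(T)$, $v_0=\E g(S)$ and $7^3/3\le115$, this is \eqref{eq:reverse}.

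\emph{Step 4: the lower tail.}
Let $g$ be the indicator of $\{\E[f(T)\mid S]<t\}$. It is invariant, and $\E[f(T)g(S)]\le t$. For $t\ge\tau^2$, inequality \eqref{eq:reverse} and $s\log(1/s)\le1/e$ give
\[
\E f(T)\,\E g(S)\le(116\,s^{-4}t)^{s/7}\le116^{1/7}e^{4/(7e)}\,t^{s/7}\le3\,t^{s/7}.\qedhere
\]
\end{proof}

\subsection{The main theorem and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $q=2+\delta/2\le3$, and let $q'$ be the conjugate exponent. Put $a_z=\E P_T(z)$ and $b_z=\E P'_S(z)$.
Since $r(\beta,\alpha)\le e^{-s/2}=\lambda^{q-2}$, \eqref{eq:multiplier} and \eqref{eq:hcrange} give
\[
\|Q_S(z)\|_q\le\|P_T(z)\|_2\le a_z^{1/2}.
\]
Also $\|P'_S(z)\|_{q'}\le b_z^{1-1/q}$, because $0\le P'_S(z)\le1$.
For $z\ne z_\star$, (S1) gives $b_z\le1/m$. Since $1/2-1/q\ge\delta/12$, the H\"older and Cauchy--Schwarz inequalities yield
\[
\sum_{z\ne z_\star}\E[P'_S(z)Q_S(z)]\le m^{-\delta/12}\sum_z\sqrt{a_zb_z}\le\tau^4 .
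\]
Subsampling and then training is itself a symmetric learner, so we may take $P'=Q$:
\begin{equation}\label{eq:collision}
\E\sum_{z\ne z_\star}Q_S(z)^2\le\tau^4 .
\end{equation}
The left side is the probability that two members give the same wrong answer. By Markov's inequality, some wrong label has share at least $\tau$ with probability at most $\tau^2$.

(ii) By (S2), we may apply \eqref{eq:lower} to $f(T)=P_T(z_\star)$ with $t=\tau$. This gives $\Acc\cdot\Prob(Q_S(z_\star)<\tau)\le3\tau^{s/7}$. Together with (i),
$\Acc\,\Err\le3\tau^{s/7}+\tau^2\le4\tau^{s/7}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:run}]
The relabelings $(x,y,z)\mapsto(x+u,y+v,z+au+bv)$ preserve the table, so $\Acc$ is the same for all test inputs.
Conditioned on a given input being unseen, $S$ has the law used above. At each checkpoint, \eqref{eq:collision} gives
\[
0\le\max_zQ_S(z)-Q_S(z_\star),\qquad \E\bigl[\max_zQ_S(z)-Q_S(z_\star)\bigr]\le\tau^2 .
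\]
By Theorem~\ref{thm:main}, the failure probabilities for one input in (b) and (c) are at most $\tau^2$ and $4\tau^{s/14}$.
So the sum of each of these three nonnegative quantities over the unseen inputs has expectation $O(p^{2-c})$, for some $c=c(\alpha,\beta)>0$.
By Markov's inequality and a union bound, with probability $1-o(1)$ all the sums are at most $p^{2-c/2}$ at all checkpoints.
With probability $1-o(1)$ there are also at least $(1-\alpha)p^2/2$ unseen inputs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Suppose that $\Acc=p^{-o(1)}$. For small fixed $\varepsilon>0$, \eqref{eq:lower} with $t=p^{-\varepsilon}$ shows that $Q_S(z_\star)\ge p^{-\varepsilon}$ with probability $1-o(1)$. On this event $\Ent_2[Q_S]\le2\varepsilon\log p$.

Conversely, suppose that $\Acc\le p^{-\varepsilon}$ along a subsequence. By \eqref{eq:collision}, $\E\sum_zQ_S(z)^2\le p^{-\varepsilon}+\tau^4$. Markov's inequality then bounds $\Ent_2[Q_S]/\log p$ away from zero with probability $1-o(1)$ along that subsequence.
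\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:icl}]
Let $(a,b,c)$ be the test task. The relabelings
\[
(x,y,z)\mapsto\bigl(tx+u,\ ty+v,\ tz+au+bv+(1-t)c\bigr),\qquad t\ne0,
\]
form a group that preserves the test task and its prompt distribution. They send a task $(a',b',c')$ to $(a',b',c'')$, where
\[
c''-c=t(c'-c)+(a-a')u+(b-b')v .
\]
The orbit of another task thus has size $p$ if $(a',b')\ne(a,b)$, and size $p-1$ otherwise.

By symmetry, $f(T)=\Prob(\mathcal L(P_\theta)\le L\mid T)$ is invariant.
By \eqref{eq:lower}, with the stated probability the members with loss at most $L$ have total weight at least $\tau$ given $S$. On this event,
\[
\bar P_S\ge\tau\,\E[P_\theta\mid S,\ \mathcal L(P_\theta)\le L]
\]
on every prompt. Jensen's inequality gives $\mathcal L(\bar P_S)\le L+\log(1/\tau)$. Finally, $\log(1/\tau)\le(\log p)/(48\log2)\le(\log p)/33$.
\end{proof}

\subsection{Counterexamples and optimality}

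\begin{proof}[Proof of Proposition~\ref{prop:false}]
The prior draws a uniform default label. Each cell independently takes the default with probability $1-\varepsilon$, and a fresh uniform label otherwise.
The posterior conditions on the observed cells. Each draw is a table that interpolates them, and $\AU=0$.

Let $N_z$ count the training examples with label $z$. The posterior weight of the default $z$ is proportional to $(1+p(1-\varepsilon)/\varepsilon)^{N_z}$.
As $\varepsilon\to0$ with $p$ fixed, $P_S$ therefore tends to the uniform distribution on the set $B$ of most frequent labels.
Since we may choose $\varepsilon$ depending on $p$, it suffices to show that $\E\log|B|\to0$ and $\Prob(z_\star\in B)\to0$.

The $N_z$ are independent. They have law $\mathrm{Bin}(p,\alpha)$, except for $N_{z_\star}\sim\mathrm{Bin}(p-1,\alpha)$.
The ratio of consecutive binomial probabilities gives $\Prob(N_z=j)\le(1+o(1))\,\Prob(N_z=j+1)$, uniformly over $j\le\alpha p+p^{2/3}$.
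Using Hoeffding's inequality for larger $j$, we get, uniformly in $k$,
\[
\Prob(N_z\ge k)\le(1+o(1))\,\Prob(N_z>k)+e^{-2p^{1/3}}.
\]
Take $k=\max_{z'\ne z}N_{z'}$, which is independent of $N_z$, and sum over $z$. At most one label is a strict maximum, so $\E|B|\le1+o(1)$.
Hence $\E\log|B|\le\E|B|-1\to0$. Since $N_{z_\star}$ is stochastically the smallest count, $\Prob(z_\star\in B)\le\E|B|/p\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Step 1: from rules to symmetric learners.}
Given data and a query, draw uniformly a relabeling that maps the data into the table of $x+y$ and the query to $(0,0)$. Apply a fixed randomized rule to the image of the data, and map its answer back. If no such relabeling exists, guess uniformly.
This learner is symmetric. We include all its randomness in the seed, so $\AU=0$. We may assume that the query is $(0,0)$.

Call $T$ \emph{rigid} if each such relabeling $(\pi_1,\pi_2,\pi_3)$ satisfies $\pi_1(x)+\pi_2(y)=\pi_3(x+y)$ on the whole table.
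Then $\pi_1(0)=\pi_2(0)=0$ forces $\pi_1=\pi_2=\pi_3$ to be additive, and hence a scaling. So on rigid sets the learner coincides with the rule, provided that the rule commutes with scalings.

To bound the probability of non-rigidity, fix $(x,y)$ and put $z=x+y$. For $j\ne0$, consider the seven cells
\[
(x,y)+j\cdot\{(0,1),\,(1,0),\,(1,1),\,(2,-2),\,(2,-1),\,(3,-2),\,(3,-1)\}.
\]
If all seven lie in $T$, then
\[
\pi_1(x)+\pi_2(y)=2\pi_3(z+j)-\pi_3(z+2j)=\pi_1(x+2j)+\pi_2(y-2j)=\pi_3(z).
\]
For $p\ge7$ the seven directions are pairwise non-proportional. These $p-1$ configurations are therefore disjoint, and at most one contains the query.
Thus $T$ fails to be rigid with probability at most $p^2(1-\beta^7)^{p-2}$.

\emph{Step 2: part (a).}
Assume $\varepsilon<1$, and let $n=\lfloor(1-\varepsilon)\log p/\log(1/\beta)\rfloor$. For $z\neq0$ put $C_z=\{(z,jz):1\le j\le n\}$. These sets are disjoint, and $tC_z=C_{tz}$.
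The rule outputs a uniformly random $z$ with $C_z\subseteq T$, or a uniform nonzero label if there is none. It commutes with scalings and is always wrong, so $w\to1$.

Call $T$ \emph{exceptional} if it is not rigid or contains no $C_z$. Since $\beta^n\ge p^{\varepsilon-1}$, this has probability smaller than any power of $1/p$.
For non-exceptional $T$, the answer lies in $B(S)=\{z:C_z\subseteq S\}$, and
\[
\E|B(S)|\le p\,\alpha^n=p^{1-(1-\varepsilon)(1-\kappa)+o(1)}\le p^{\kappa+\varepsilon+o(1)} .
\]
Splitting on whether the answer lies in $B(S)$, and using Jensen's inequality,
\[
\EU=\E\,\Ent[Q_S]\le\log2+\log\bigl(1+\E|B(S)|\bigr)+o(1)\le(\kappa+\varepsilon+o(1))\log p .
\]

\emph{Step 3: part (b).}
Let $N=p^2-1$ and $\sigma=(\alpha-\beta)/(\alpha(1-\beta))$. Choose $\varepsilon\in(0,1)$ with $\kappa+2\varepsilon<\vartheta/\sigma$.
Modify the rule so that it outputs the true label $0$ whenever
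\[
|T|\ge\beta N+\sqrt{2\vartheta\,\beta(1-\beta)N\log p}.
\]
By the normal approximation to binomial tails at $O(\sqrt{\log N})$ standard deviations, $\Acc=p^{-\vartheta+o(1)}$.

With probability $1-o(1)$, the set $S$ has three properties: $\bigl||S|-\alpha N\bigr|\le\sqrt N(\log p)^{1/4}$; $|B(S)|\le p^{\kappa+2\varepsilon}$; and the conditional probability of an exceptional $T$ is smaller than any power of $1/p$.
Given such an $S$, the size $|T|$ is binomial, with mean $\beta N+o(\sqrt{N\log p})$ and variance $(1+o(1))\,\sigma\beta(1-\beta)N$.
Hence $Q_S(0)=p^{-\vartheta/\sigma+o(1)}$.
The wrong labels in $B(S)$ have total share $1-o(1)$. One of them therefore has share at least $(1-o(1))\,p^{-\kappa-2\varepsilon}$, which exceeds $Q_S(0)$ for large $p$.
\end{proof}

\end{document}
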